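\documentclass[a4paper,12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm,algorithmic}
\usepackage{fullpage}
\newtheorem{algorithm}{Algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{property}{Property}
\DeclareMathOperator{\RN}{RN}

\title{\bf On the best order of multiplications when computing $x^n$ in floating-point arithmetic}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In binary, precision-$p$ arithmetic with rounding to nearest, all ways of obtaining $x^n$ from $x$ by multiplications share the same classical error bound, about $(n-1)u$ with $u=2^{-p}$. We determine how small the true maximum relative error can be made by choosing the order of the multiplications, independently of $x$. The maximum is taken over the inputs with $2^{-E}\le x^n\le 2^E$. The results are asymptotic: $p\to\infty$, $2\le E=2^{o(p)}$, and $n\le \frac12Eu^{-1/2}$. The optimum is equivalent to $(n-1)u$ if $\log n=o(p)$, and it is of order $nu$ if $n=O(u^{-1/4})$. If $nu^{1/4}\to\infty$, it is equivalent to $nu/\log_2(nu^{1/4})$. An explicit algorithm achieves this last value, whereas iterated multiplication and binary powering both stay above $(\frac12-o(1))nu$.
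\end{abstract}

\textbf{Keywords:} floating-point arithmetic, exponentiation, addition chains, optimal algorithms, exponential sums\\

\textbf{AMS Subject Classifications:} 65G50, 65Y04, 11L07

\section{Introduction}

\subsection{Floating-point products and their error bounds}

The accuracy of a floating-point sum depends strongly on the order of the additions: pairwise summation replaces the factor $n$ of the usual error bound by about $\log_2n$~\cite{Higham}. For a product, the usual analysis sees no difference between one order and another. We ask whether there is a difference in the errors that really occur, in the case of an integer power.

Throughout, floating-point (FP) numbers have radix $2$ and precision $p$, and $\RN$ denotes rounding to nearest, with ties to even or ties to away. We write
\[
u=2^{-p},\qquad N=2^{p-1}=\frac1{2u},
\]
so that the FP numbers of $[1,2]$ are the multiples of $1/N$. The relative error of one rounding is at most $u$, which gives the following classical result~\cite{Higham}.

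\begin{theorem}\label{thm:classical}
Let $\pi$ be a product of $n$ positive FP numbers and let $\widehat\pi$ be its value computed in any order, without underflow or overflow. Then
$(1-u)^{n-1}\le\widehat\pi/\pi\le(1+u)^{n-1}$.
\end{theorem}

Graillat, Lef\`evre and Muller~\cite{GLM} studied the \emph{naive algorithm} for $x^n$, defined by
\[
\widehat x_0=1,\qquad \widehat x_{m+1}=\RN(x\cdot\widehat x_m).
\]
They bounded its relative error by $(n-1)u$ for $n$ up to about $\frac12u^{-1/2}$, and they explored the tightness of that bound experimentally. They also pointed out a larger class of algorithms, which form $x^{i+j}$ from previously computed values of $x^i$ and $x^j$. Rump, B\"unger and Jeannerod~\cite{RBJ} then established the bound $(n-1)u$ for all products and all orders, provided that $n-1<u^{-1/2}$. We know of no earlier lower bound that covers all orders, and of no order that was shown to have maximum error $o(nu)$.

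Much higher accuracy is available if operations other than multiplication are allowed, for instance through the double-word algorithms of Kornerup, Lef\`evre and Muller~\cite{KLM}. Our subject is what can be done with multiplication alone.

\subsection{Schemes and admissible inputs}

A \emph{scheme} for $x^n$ is a binary tree $S$ with $n$ leaves. Each leaf holds $x$, and each of the $n-1$ inner vertices, which we call \emph{nodes}, holds the rounded product of its two children. The value at the root is written $S(x)$. Every addition chain~\cite{Knuth} unfolds into a scheme that returns the same value, an intermediate result being copied each time it is used. Hence the naive algorithm, binary powering and the window methods are all covered.

We compute with unbounded exponents, but we only count the inputs whose result fits in the format. Given an exponent range $E$, an FP number $x>0$ is \emph{admissible} if $2^{-E}\le x^n\le2^E$. The best error bound that can be guaranteed is then
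\[
W(n)=\min_S\ \max_{x\ \mathrm{admissible}}\ \frac{|S(x)-x^n|}{x^n}.
\]
The scheme may depend on $n$, $p$ and $E$, but not on $x$.

Our statements are asymptotic. We regard $E$ and $n$ as functions of $p$ and, unless otherwise stated, we assume
\begin{equation}\label{eq:hyp}
p\to\infty,\qquad 2\le E=2^{o(p)},\qquad 2\le n\le\tfrac12Eu^{-1/2}.
\end{equation}
The condition on $E$ holds for the family of binary interchange formats of IEEE~754~\cite{IEEE}, where $E=O(p^4)$. The range of $n$ contains all $n\le u^{-1/2}$.

\subsection{The most accurate way of computing powers}

The algorithm below is meant for large values of $nu^{1/4}$. It assembles $x^n$ from naive powers of many different lengths. These lengths are in geometric progression, and each of them accounts for about the same share of the exponent.

\begin{samepage}
\begin{algorithm}[mixed-power$(x,n)$]~\\[-0.5cm]\label{alg:mixed}
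\begin{algorithmic}
\STATE $L\gets\ln(nu^{1/4})$, \quad $\nu\gets\lfloor L(L-7\ln L)\rfloor$
\FOR{$k=1$ to $\nu$}
\STATE $m_k\gets\lfloor L^2u^{-1/4}e^{k/L}\rfloor$, \quad $c_k\gets\lfloor n/(\nu m_k)\rfloor$
\ENDFOR
\STATE $r\gets n-\sum_kc_km_k$
\STATE obtain $\widehat x_{m_1},\dots,\widehat x_{m_\nu}$ from one run of the naive algorithm
\RETURN $x^r\prod_k(\widehat x_{m_k})^{c_k}$, evaluated by FP multiplications in any order
\end{algorithmic}
\end{algorithm}
\end{samepage}

The integers $m_k$, $c_k$ and $r$ do not depend on $x$, so this is a scheme. If its last line uses binary powering, it needs only $o(n)$ multiplications as $L\to\infty$. Our main result is the following.

\begin{theorem}\label{thm:main}
Assume \eqref{eq:hyp}.
\begin{itemize}
\item[(i)] If $\log n=o(p)$, then $W(n)=(1+o(1))\,(n-1)u$. Moreover, there is an admissible $x$ for which all schemes return the same value, with relative error $(1+o(1))(n-1)u$.
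\item[(ii)] If $n=O(u^{-1/4})$, then $W(n)=\Theta(nu)$.
\item[(iii)] If $nu^{1/4}\to\infty$, then
\[
W(n)=(1+o(1))\,\frac{nu}{\log_2(nu^{1/4})},
\]
and Algorithm~\ref{alg:mixed} achieves this error.
\end{itemize}
Consequently, $W(n)=\Theta\bigl(nu/\log(2+nu^{1/4})\bigr)$ in the whole range \eqref{eq:hyp}.
\end{theorem}

The reason for (iii) is as follows. For a given $x$, the errors of a long run of the naive algorithm add up coherently only if its length is of the order of $u/(x-1)^2$. Mixing many lengths therefore dilutes the error for all inputs at once. On the other hand, a long-run multiplication has a bias, integrated against $dx/(x-1)$, that does not depend on where it stands in the scheme. The total bias can be spread over many inputs, but it cannot be removed.

Coherent rounding errors caused by slowly varying increments were described by Huskey and Hartree~\cite{Huskey} in numerical integration; see~\cite{Barad} for a recent discussion. Exponential sums have been used by Vladimirov~\cite{Vladimirov}, extending work of Voevodin, to study the distribution of rounding errors in linear iterations. Integration against $dt/t$ is a classical way of bounding the maximum of a sum of sines from below. We use it here for sawtooth functions attached to the nodes of a tree.

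Section~\ref{sec:prelim} gathers the lemmas we need, and Section~\ref{sec:proof} contains the proof of Theorem~\ref{thm:main}. In Section~\ref{sec:usual} we examine the usual algorithms and the role of the hypotheses. Section~\ref{sec:products} draws a consequence for general products.

\section{Preliminary results}\label{sec:prelim}

From now on $p$ is large enough. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise, and $a\asymp b$ means $a=O(b)$ and $b=O(a)$. The letter $c$ stands for a positive absolute constant that may change from line to line.

The \emph{size} of a vertex is the number of leaves of its subtree. For a node $v$, let $i_v\ge j_v$ be the sizes of its children, and put $s_v=i_v+j_v$ and $d_v=i_vj_v$. Notice that $d_v\ge s_v-1$. If the children hold $y'$ and $y''$, put $\varepsilon_v=\ln(\RN(y'y'')/(y'y''))$. Then $|\varepsilon_v|\le2u$ and
\[
\Lambda_S(x):=\ln\frac{S(x)}{x^n}=\sum_v\varepsilon_v .
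\]

\begin{remark}
Under \eqref{eq:hyp} we have $nu\to0$. The relative error is therefore $(1+o(1))|\Lambda_S(x)|$, uniformly in $S$ and $x$, and it suffices to study $\Lambda_S$.
\end{remark}

\subsection{Errors of an arbitrary scheme}

Let $\psi(t)$ be $t$ minus an integer nearest to $t$. At a half-integer, either of the values $\pm\frac12$ may occur, and all our estimates allow for both. Let
\[
\Psi(t)=\int_0^t\psi(s)\,ds=\tfrac12\psi(t)^2,\qquad I(t)=\int_0^t\frac{\psi(s)}s\,ds .
\]

\begin{lemma}\label{lem:integral}
We have $\int_0^\infty\Psi(s)s^{-2}ds=\frac12\ln2$. For $t>0$, we have $I(t)\ge0$ and $I(t)\ge\frac12\ln2-\frac1{8t}$.
\end{lemma}

\begin{proof}
For an integer $k\to\infty$, Stirling's formula gives
\[
I(k)=k-\sum_{l=1}^k\ln\frac{k}{l-1/2}=k-k\ln k+\ln\frac{(2k)!}{4^kk!}\longrightarrow\tfrac12\ln2 .
\]
All the claims now follow from $I(t)=\Psi(t)/t+\int_0^t\Psi(s)s^{-2}ds$ and $0\le\Psi\le\frac18$.
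\end{proof}

\begin{lemma}\label{lem:tree}
In a scheme with $m$ leaves, $\sum_vd_v=\binom m2$, and exactly $\lfloor m/2\rfloor$ of the $d_v$ are odd. For $J\ge1$, at most $m/J$ nodes have $j_v\ge J$.
\end{lemma}

\begin{proof}
Each pair of leaves is joined at exactly one node, which gives the first claim. The number $\lfloor(i+j)/2\rfloor-\lfloor i/2\rfloor-\lfloor j/2\rfloor$ is $1$ if $ij$ is odd and $0$ otherwise, and summing over the nodes gives the second claim. For the third one, induction on the tree gives the bound $\max(0,m/J-1)$.
\end{proof}

The error of a node depends on all the errors committed below it. The next lemma shows that, near $1$, their effect is at most that of moving $x$ to an adjacent FP number. For $\kappa\ge0$, define
\[
\tau_v(\kappa)=N\bigl((1+\kappa/N)^{i_v}-1\bigr)\bigl((1+\kappa/N)^{j_v}-1\bigr).
\]
This function is increasing and convex, and $\tau_v(\kappa)\ge d_v\kappa^2/N$.

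\begin{lemma}\label{lem:node}
Let $x=1+K/N$, where $K\ge1$ is an integer, and assume $s_v(K+1)/N\le\eta\le\frac14$. Then
\[
N\varepsilon_v=-(1+O(\eta))\,\psi(t_v(K)),\qquad\text{with}\quad\tau_v(K-1)\le t_v(K)\le\tau_v(K+1).
\]
For $0<\kappa\le K+1$, we have $\tau_v(\kappa)=(1+O(\eta))d_v\kappa^2/N$ and $\kappa\tau_v'(\kappa)/\tau_v(\kappa)=2+O(\eta)$.
\end{lemma}

\begin{proof}
Since $xu\le1/N$, Theorem~\ref{thm:classical} shows that a child of size $i$ holds a value between $(x-1/N)^i$ and $(x+1/N)^i$. The values $y',y''$ of the two children thus satisfy $1\le y'y''\le e^\eta<2$, and
\[
t_v(K):=N(y'-1)(y''-1)
\]
lies in the stated interval. As $Ny'y''-t_v(K)$ is an integer, $N\RN(y'y'')=Ny'y''-\psi(t_v(K))$. This gives the formula for $\varepsilon_v$. The estimates for $\tau_v$ follow from the binomial expansion of its two factors.
\end{proof}

We will compare sums over $K$ with integrals. Let $V_K$ be the length of the interval $[\tau_v(K-1),\tau_v(K+1)]$ plus the number of half-integers it contains. No point belongs to more than three of these intervals. Hence, wherever Lemma~\ref{lem:node} applies, we have for $K-1\le\kappa\le K$ and for integers $0\le a<b$,
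\begin{equation}\label{eq:osc}
|\psi(t_v(K))-\psi(\tau_v(\kappa))|\le V_K,\qquad\sum_{a<K\le b}V_K=O\bigl(1+\tau_v(b+1)-\tau_v(a)\bigr).
\end{equation}

We now give two obstructions to accuracy. The first one concerns small nodes. It uses inputs just above $1+\sqrt u$, the point where the downward rounding of $x^2$ exploited in~\cite{GLM} ends.

\begin{lemma}\label{lem:small}
Assume \eqref{eq:hyp}. Let $1\le M=o(u^{-1/4})$, and let $K$ be an integer with
\[
0<K-\sqrt{N/2}=o(\sqrt N/M).
\]
Then $x=1+K/N$ is admissible. If a scheme has $g$ nodes of size at most $M$, then the sum of $\varepsilon_v$ over these nodes is at least $(g/2-o(n))u$.
\end{lemma}

\begin{proof}
We have $x-1=(1+o(1))\sqrt u$, so $n\ln x\le(\frac12+o(1))E\le E\ln2$.

Consider a subtree with $m\le M$ leaves, and let $y$ be its value. All its products lie in $[1,2]$. If we represent a value $z$ by the integer $N(z-1)$, then each node adds the integers of its children and an integer nearest to $t_v(K)\ge0$. A vertex of size $i$ therefore holds an integer at least equal to $iK$, and so
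\[
t_v(K)\ge d_vK^2/N>d_v/2 .
\]
An integer nearest to $t_v(K)$ is then at least $\lceil d_v/2\rceil$. By Lemma~\ref{lem:tree},
\[
N(y-1)\ge mK+\frac12\binom m2+\frac12\left\lfloor\frac m2\right\rfloor .
\]
On the other hand, $K^2/N=\frac12+o(1/M)$, so that
\[
N(x^m-1)=mK+\binom m2\frac{K^2}N+O(m^3N^{-1/2})=mK+\frac12\binom m2+o(m).
\]
Since $x^m=1+o(1)$, we obtain $\ln(y/x^m)\ge(\lfloor m/2\rfloor-o(m))u$. It remains to use $\lfloor m/2\rfloor\ge(m-1)/2$ and to sum over the maximal subtrees of size at most $M$.
\end{proof}

The second obstruction concerns large nodes. Let $F(D)$ be the number of nodes of size larger than $D$, divided by $n$, and let $\ln^+=\max(\ln,0)$.

\begin{lemma}\label{lem:large}
Assume \eqref{eq:hyp}. Let $w>0$ be such that $|\Lambda_S(x)|\le wnu$ for all admissible $x$. If $N^{0.2}\le D\le N^{0.6}$ and $2\le T\le N^{0.01}$, then
\[
\Bigl(\ln2-\frac1T\Bigr)F(D)\le w\ln^+\frac{Tn}{wD}+O(w+N^{-0.03}).
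\]
\end{lemma}

\begin{proof}
Let $K_1=\lfloor\sqrt{TN/D}\rfloor$. Since $n\le N^{0.51}$, we have
\[
\eta:=n(K_1+1)/N=O(N^{-0.085}).
\]
The inputs $1+K/N$ with $1\le K\le K_1$ are thus admissible, and Lemma~\ref{lem:node} applies to all their nodes. We will bound
\[
B=-N\sum_{K=1}^{K_1}\frac{\Lambda_S(1+K/N)}K
\]
from below and from above.

\emph{One node.} Assume $j_v\le N^{0.04}$, and drop the index $v$. We claim that
\begin{equation}\label{eq:onenode}
\sum_{K=1}^{K_1}\frac{\psi(t(K))}K=\tfrac12I(\tau(K_1))+O(N^{-0.04}).
\end{equation}
Let $K_0=\lfloor\frac14\sqrt{N/d}\rfloor$. Since $d\le N^{0.55}$, we have $K_0\ge N^{0.2}$. Compare the term of index $K$ with $\int_{K-1}^K\psi(\tau(\kappa))\,d\kappa/\kappa$.
\begin{itemize}
\item If $K\le K_0$, all the arguments of $\psi$ lie in $[0,\frac12)$, where $\psi$ is the identity. The difference is then $O(d/N)$. These differences add up to $O(1/K_0)$.
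\item If $K>K_0$, the difference is $O(V_K/K+1/K^2)$. For $K_0\le a<b\le\min(2a,K_1)$, \eqref{eq:osc} gives $\sum_{a<K\le b}V_K/K=O(da/N)$. Summing over dyadic ranges, we find a total of $O(dK_1/N+1/K_0)$.
\end{itemize}
Here $dK_1/N\le N^{0.04}\eta=O(N^{-0.045})$. In the integral from $0$ to $K_1$, substitute $s=\tau(\kappa)$. By Lemma~\ref{lem:node}, $d\kappa/\kappa=(\frac12+O(\eta))\,ds/s$. The integral is therefore $\frac12I(\tau(K_1))+O(\eta\ln N)$, which proves \eqref{eq:onenode}.

\emph{Lower bound on $B$.} At most $nN^{-0.04}$ nodes have $j_v>N^{0.04}$, and each of them contributes $O(\ln N)$ to $B$. The factors $1+O(\eta)$ of Lemma~\ref{lem:node} cost $O(n\eta\ln N)$ in all. The main term of \eqref{eq:onenode} is always nonnegative. If $s_v>D$, then $\tau_v(K_1)\ge(D-1)K_1^2/N\ge T/2$, and by Lemma~\ref{lem:integral} this main term is at least $\frac14(\ln2-1/T)$. Hence
\[
B\ge\tfrac n4(\ln2-1/T)F(D)-O(nN^{-0.03}).
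\]

\emph{Upper bound on $B$.} From $|\psi(t)|\le t$ and Lemmas~\ref{lem:tree} and~\ref{lem:node}, we get $N|\Lambda_S(1+K/N)|=O(n^2K^2/N)$. The terms with $K\le K_2:=\sqrt{wN/n}$ thus contribute $O(wn)$. For the other terms we use the hypothesis, which reads $N|\Lambda_S|\le wn/2$. This gives
\[
B\le\frac{wn}2\ln^+\frac{K_1}{K_2}+O(wn)\le\frac{wn}4\ln^+\frac{Tn}{wD}+O(wn).
\]
The lemma follows by comparing the two bounds.
\end{proof}

\subsection{Errors of long runs of the naive algorithm}

We use three classical estimates. In them, $f$ is a smooth real function on $[0,\ell]$, and $G(f)=\bigl|\sum_{0\le j<\ell}\exp(2\pi\mathrm{i}f(j))\bigr|$.
\begin{itemize}
\item If $|t_j-f(j)|\le\sigma$ for $0\le j<\ell$, then for every $H\ge1$,
\begin{equation}\label{eq:ET}
\sum_{0\le j<\ell}\psi(t_j)=O\Bigl(\ell\sigma+\frac\ell H+\sum_{1\le h\le H}\frac{G(hf)}h\Bigr).
\end{equation}
This combines the inequalities of Erd\H{o}s--Tur\'an and Koksma~\cite[Ch.~2, Theorems 2.5 and 5.1]{KN} with the fact that moving each point by at most $\sigma$ changes the discrepancy by $O(\sigma)$.
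\item (Kusmin--Landau~\cite[Theorem 2.1]{GK}.) If $f'$ is monotone and $0<\lambda\le f'\le\frac12$, then
\begin{equation}\label{eq:KL}
G(f)=O(1/\lambda).
\end{equation}
\item (van der Corput~\cite[Theorems 5.9, 5.11 and 5.13]{Titchmarsh}.) Let $2\le k\le5$ and $\gamma=1/(2^k-2)$. If $|f^{(k)}|\asymp\lambda$, then $G(f)=O(\ell\lambda^\gamma+\ell^{1-2^{2-k}}\lambda^{-\gamma})$. Since $2^{2-k}\ge2\gamma$, this implies
\begin{equation}\label{eq:vdC}
G(f)=O\bigl(\ell\lambda^\gamma+\ell(\ell^2\lambda)^{-\gamma}\bigr).
\end{equation}
\end{itemize}

In this subsection, $x\ne1$ is an FP number and $\delta=|x-1|\le N^{-1/5}$. Notice that $\delta\ge u$. A \emph{block} of length $\ell$ is a sequence of FP numbers $y_{j+1}=\RN(xy_j)$, $0\le j<\ell$, such that $y_0$ and all the products $xy_j$ lie in one interval $[2^e,2^{e+1}]$.

Assume $\ell\le\delta^{-0.99}$, so that $\ell\delta\le N^{-0.002}$. The integers $Y_j=2^{-e}Ny_j\in[N,2N]$ satisfy
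\[
Y_{j+1}=xY_j-\psi(t_j),\qquad\text{with}\quad t_j=(x-1)Y_j .
\]
It follows that $Y_j=Y_0x^j+O(\ell)$. With $f(j)=(x-1)Y_0x^j$, we deduce
\begin{equation}\label{eq:block}
t_j=f(j)+O(\ell\delta),\qquad
\ln\frac{y_\ell}{y_0x^\ell}=-\frac1{Y_0}\sum_{0\le j<\ell}\psi(t_j)+O(u\ell^2\delta).
\end{equation}

\begin{lemma}\label{lem:block}
For a block of length $\ell\le\delta^{-0.99}$, the quantity $|\ln(y_\ell/(y_0x^\ell))|/(\ell u)$ is
\begin{itemize}
\item[(a)] $O\bigl(1/(\ell N\delta^2)+(N^{1/4}/\ell)^{4/5}+N^{-c}\bigr)$ if $\delta\le N^{-0.4}$;
\item[(b)] $O(N^{-c})$ if $\delta>N^{-0.4}$ and $\ell\ge\delta^{-0.6}$.
\end{itemize}
\end{lemma}

\begin{proof}
By \eqref{eq:block}, it suffices to bound $A=\ell^{-1}|\sum_j\psi(t_j)|$. We use \eqref{eq:ET} with $\sigma=O(N^{-0.002})$. On $[0,\ell]$ we have $|f^{(k)}|\asymp N\delta^{k+1}$ for $1\le k\le5$.

(a) Let $\alpha=Y_0\delta^2$. The derivative $f'$ is monotone and lies in $[\alpha/2,2\alpha]$. By \eqref{eq:KL}, $G(hf)=O(1/(h\alpha))$ for $h\le1/(4\alpha)$. The choice $H=1/(4\alpha)$ gives
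\[
A=O\bigl(\alpha+1/(\ell\alpha)+N^{-c}\bigr)
\]
if $\alpha\le\frac14$, and this bound is trivial otherwise.

Now choose $H=N^{0.1}$ instead. For $h>1/(4\alpha)$, use \eqref{eq:vdC} with $k=2$, which gives $G(hf)=O(\ell(h\alpha\delta)^{1/2}+(h\alpha\delta)^{-1/2})$. Since $\alpha\delta=O(N^{-0.2})$ and $\sum_{h>1/(4\alpha)}h^{-3/2}=O(\alpha^{1/2})$, we find
\[
A=O\bigl(\delta^{-1/2}/\ell+1/(\ell\alpha)+N^{-c}\bigr).
\]
These two bounds imply (a), because $\delta^{-1/2}=(Y_0/\alpha)^{1/4}$ and hence
\[
\min(\alpha,\delta^{-1/2}/\ell)\le\alpha^{1/5}(\delta^{-1/2}/\ell)^{4/5}=(Y_0^{1/4}/\ell)^{4/5}.
\]

(b) Let $k$ be the smallest integer with $N\delta^{k+1}\le\delta^{0.1}$. From $N\delta^2>1$ and $N\delta^6\le\delta$ we get $2\le k\le5$. Take $H=\delta^{-0.05}$. For $1\le h\le H$, the number $\lambda=hN\delta^{k+1}$ satisfies $\delta^{1.1}\le\lambda\le\delta^{0.05}$, so that $\ell^2\lambda\ge\delta^{-0.1}$. By \eqref{eq:vdC}, $G(hf)=O(\ell\delta^{1/600})$, and (b) follows.
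\end{proof}

\begin{lemma}\label{lem:naive}
Let $Q=N$ if $x>1$ and $Q=2N$ if $x<1$, and let $\alpha=Q\delta^2$. For $N^{1/4}\le m\le N^{0.55}$,
\[
\ln\frac{\widehat x_m}{x^m}=-\frac{\Psi(m\alpha)}{Q\alpha}+O\Bigl(mu\bigl((N^{1/4}/m)^{4/5}+N^{-c}\bigr)\Bigr).
\]
\end{lemma}

\begin{proof}
Whenever $m\le\delta^{-0.99}$, the values $\widehat x_0,\dots,\widehat x_m$ form a single block, with $Y_0=Q$.

Assume first $m\alpha<N^{0.01}$. Then $\alpha\le N^{-0.24}$ and $m\delta\le N^{-0.22}\le\delta^{0.01}$, so we have a single block. The number $f(0)=(x-1)Q$ is an integer, and by \eqref{eq:block},
\[
t_j-f(0)=\alpha j\,(1+O(m\delta))+O(m\delta).
\]
Thus $|t_j-f(0)-\alpha s|\le\sigma$ for $j\le s\le j+1$, with $\sigma=O(N^{-0.21})$. It follows that $|\psi(t_j)-\psi(\alpha s)|\le\sigma$, unless $\alpha s$ is within $\sigma$ of a half-integer. There is no such exceptional $s\in[0,m]$ if $m\alpha<\frac14$. Otherwise the exceptions lie in $O(m\alpha)$ intervals of length $2\sigma/\alpha$. In both cases,
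\[
\sum_{0\le j<m}\psi(t_j)=\int_0^m\psi(\alpha s)\,ds+O(m\sigma)=\frac{\Psi(m\alpha)}\alpha+O(m\sigma),
\]
and \eqref{eq:block} gives the result.

Assume now $m\alpha\ge N^{0.01}$. The main term is then absorbed by the error term, and we only need to bound the left-hand side.
\begin{itemize}
\item If $m\le\delta^{-0.99}$, apply Lemma~\ref{lem:block} with $\ell=m$. In case (b), we do have $m\ge N^{1/4}\ge\delta^{-0.6}$.
\item If $m>\delta^{-0.99}$, then $\delta>N^{-0.56}$. Cut the run into pieces of length $\ell=\lfloor\delta^{-0.98}\rfloor$. Each step adds $(1+o(1))\ln x$ to the logarithm of the computed value. Hence all pieces but $O(1+m\delta)$ are blocks of length $\ell$, and the exceptional ones contribute $O(u\ell(1+m\delta))=O(mu\delta^{0.01})$. By Lemma~\ref{lem:block}, each block contributes $O(\ell uN^{-c})$. Indeed $\ell\ge\delta^{-0.6}$, and in case (a) we have $\ell\ge N^{0.39}$ and $\ell N\delta^2\ge N^{0.4}$.\qedhere
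\end{itemize}
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{sec:proof}

We treat the three ranges in turn.
\begin{itemize}
\item In the first one, we build an input on whose powers FP multiplication is associative, although almost every product is rounded upwards by almost half a unit in the last place.
\item In the second one, Lemmas~\ref{lem:small} and~\ref{lem:large} leave no room for a scheme with error $o(nu)$.
\item In the third one, Lemma~\ref{lem:naive} bounds the error of Algorithm~\ref{alg:mixed}. A better scheme would have many small nodes, and we show that its large nodes could not compensate for them.
\end{itemize}

\subsection{First case: if $\log n=o(p)$}

The upper bound comes from Theorem~\ref{thm:classical}. For the lower bound, fix a power of two $q\ge2$.

We look for an FP number $x=1+\delta$ such that $N\delta^2,\dots,N\delta^q$ are all slightly above half-integers. Let $\delta_q=u^{1/q}$, so that $N\delta_q^q=\frac12$. For $k=q-1,\dots,2$, let $\delta_k$ be the smallest real number $\ge\delta_{k+1}$ such that $N\delta_k^k\in\frac12+\mathbb Z$. Finally, let $\delta=\delta_1$ be the smallest multiple of $1/N$ larger than $\delta_2$.

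For $1\le k<q$ we have $N(\delta_k^k-\delta_{k+1}^k)\le1$, hence $\delta_k-\delta_{k+1}\le1/(N\delta_q^{k-1})$. By summation,
\[
0<\delta-\delta_k\le\frac2{N\delta_q^{k-2}}\qquad(2\le k\le q).
\]
In particular $\delta=(1+o(1))u^{1/q}$. Therefore $\delta n^{q+1}\to0$, so $x^n\to1$ and $x$ is admissible.

For $2\le k\le q$, put $\rho_k=N(\delta^k-\delta_k^k)$, which is positive and $O_q(\delta)$. For $k>q$, put $\rho_k=N\delta^k\le\delta^{k-q}$. For $1\le m\le n$, define
\[
R(m)=\sum_{k\ge2}\rho_k\binom mk=O_q(\delta n^{q+1})=o(1),\qquad b(m)=\frac{m-\lceil m/q\rceil}2 .
\]
Since $q$ is a power of two, Lucas' theorem and Vandermonde's identity give
\[
\left\lceil\frac mq\right\rceil\equiv\binom{m+q-1}q=\sum_{k=1}^q\binom mk\binom{q-1}{q-k}\equiv\sum_{k=1}^q\binom mk\pmod2 .
\]
The binomial expansion of $Nx^m$ now shows that
\[
Z_m=Nx^m+\theta_m,\qquad\text{where}\quad\theta_m=b(m)-R(m),
\]
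is an integer. We have $\theta_1=0$, and $0<\theta_m\le m$ for $m\ge2$.

For $i+j\le n$, a direct expansion gives
\begin{align*}
\frac{Z_iZ_j}N-Z_{i+j}={}&-\bigl[b(i+j)-b(i)-b(j)\bigr]+\bigl[R(i+j)-R(i)-R(j)\bigr]\\
&+(x^j-1)\theta_i+(x^i-1)\theta_j+\theta_i\theta_j/N .
\end{align*}
The first bracket equals $0$ or $\frac12$. The second one is positive and $o(1)$. The last three terms are nonnegative and $o(1)$. The left-hand side therefore lies strictly between $-\frac12$ and $\frac12$. As all the values involved are in $[1,2)$ after division by $N$,
\[
\RN\Bigl(\frac{Z_i}N\cdot\frac{Z_j}N\Bigr)=\frac{Z_{i+j}}N .
\]
Since $Z_1/N=x$, every scheme returns $Z_n/N$. Its relative error is
\[
\frac{\theta_n}{Nx^n}=(1-o(1))\bigl(n-\lceil n/q\rceil\bigr)u\ge\Bigl(1-\frac1q-o(1)\Bigr)(n-1)u .
\]
Letting $q$ tend to infinity slowly enough with $p$ proves (i).

\subsection{Second case: if $n=O(u^{-1/4})$}

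Again, only the lower bound needs a proof. If it fails, then along a subsequence of precisions there are schemes with $|\Lambda_S|\le wnu$ on all admissible inputs, where $w\to0$. We may increase $w$ so that $w\ge1/p$.

Apply Lemma~\ref{lem:large} with $D=wu^{-1/4}$ and $T=1/w$. Since $Tn/(wD)=O(w^{-3})$, we get $F(D)\to0$. Thus all nodes but $o(n)$ have size at most $D=o(u^{-1/4})$. Lemma~\ref{lem:small}, with $M=D$ and $K=\lfloor\sqrt{N/2}\rfloor+1$, then provides an admissible input with
\[
\Lambda_S\ge\bigl((n-1)/2-o(n)\bigr)u\ge\bigl(\tfrac14-o(1)\bigr)nu .
\]
This contradicts $w\to0$, and proves (ii).

\subsection{Third case: if $nu^{1/4}\to\infty$}

Let $L=\ln(nu^{1/4})$, so that $L\to\infty$ and $L\le p$. We must show that $W(n)=(\ln2+o(1))\,nu/L$.

\paragraph{The error of Algorithm~\ref{alg:mixed}.}
The parameters satisfy $\nu=(1-o(1))L^2$ and $\frac12L^2u^{-1/4}\le m_k\le n/L^5$. Therefore
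\[
0\le r\le\sum_km_k\le n/L^3,\qquad\sum_kc_k\le n/m_1\le n/L^2 .
\]
In the scheme, the last line of the algorithm accounts for $r+\sum_kc_k-1$ nodes, which contribute $O(nu/L^2)$.

Let $x\ne1$ be admissible. Then $|x-1|=O(E/n)$ is at most $N^{-1/5}$, and Lemma~\ref{lem:naive} applies to each $m_k$, with an error term $O(m_kuL^{-8/5})$. Put $\varphi(t)=\Psi(t)/t$. Using $c_k\le n/(\nu m_k)$ and $1/Q\le2u$, we obtain
\[
|\Lambda_S(x)|\le\frac{2nu}\nu\sum_{k=1}^\nu\varphi(m_k\alpha)+O(nuL^{-8/5}).
\]
The function $y\mapsto\varphi(e^y)$ is continuous, nonnegative and at most $e^{-|y|}$. Its integral over $\mathbb R$ is $\frac12\ln2$ by Lemma~\ref{lem:integral}. The gaps between consecutive points $\ln(m_k\alpha)$ are all $(1+o(1))/L$. Comparison with the integral gives, uniformly in $\alpha$,
\[
\sum_{k=1}^\nu\varphi(m_k\alpha)\le\bigl(\tfrac12\ln2+o(1)\bigr)L .
\]
Hence $|\Lambda_S(x)|\le(\ln2+o(1))\,nu/L$ for all admissible $x$.

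\paragraph{No scheme does better.}
Fix $0<\beta<1$ and let $w=(1-\beta)(\ln2)/L$. Suppose that, along a subsequence of precisions, some scheme satisfies $|\Lambda_S|\le wnu$ on all admissible inputs. Put
\[
D_1=u^{-1/4}/L,\qquad D_2=u^{-1/2}/L .
\]
Lemma~\ref{lem:large} with $T=L$ gives
\begin{equation}\label{eq:F}
F(D_1)\le1-\beta+o(1),\qquad F(D_2)=o(1).
\end{equation}
For the first estimate, the logarithm in that lemma is $L+O(\ln L)$. The second one is trivial if $n\le D_2$. Otherwise $L\asymp p$, and the logarithm is $O(\ln(EL))=o(L)$.

Let $\omega=\ln L$, and consider the numbers $M=\omega^{2k}D_1$, where $k\ge0$ is an integer with $\omega^{2k}\le\sqrt L$. The intervals $(M,\omega^2M]$ are disjoint, and their number tends to infinity. We can therefore choose $M$ such that only $o(n)$ nodes have their size in $(M,\omega^2M]$. Notice that $D_1\le M=o(u^{-1/4})$. Let
\[
a=\lfloor\sqrt{N/2}\rfloor,\qquad P=\lfloor\sqrt N/(\omega M)\rfloor .
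\]
We average $\Lambda_S(1+K/N)$ over the integers $a<K\le a+P$, all of which satisfy the hypothesis of Lemma~\ref{lem:small}. There are three kinds of nodes.
\begin{itemize}
\item The nodes with $s_v\le M$ number at least $(\beta-o(1))n$, by \eqref{eq:F}. By Lemma~\ref{lem:small}, they contribute at least $(\beta/2-o(1))nu$ for each $K$.
\item Consider a node with $\omega^2M<s_v\le D_2$ and $j_v\le\omega$. Then $\frac12\omega^2M\le d_v\le\omega D_2$. Lemma~\ref{lem:node} applies with $\eta=O(1/L)$, and $\tau_v'\asymp d_v/\sqrt N$ on $[a,a+P+1]$. Since $\tau_v'$ is increasing and $\Psi$ is bounded, the second mean value theorem gives
\[
\int_a^{a+P}\psi(\tau_v(\kappa))\,d\kappa=O(\sqrt N/d_v).
\]
Together with \eqref{eq:osc}, this yields
\[
\frac1P\sum_{a<K\le a+P}\psi(t_v(K))=O\Bigl(\frac1P+\frac{d_v}{\sqrt N}+\frac{\sqrt N}{Pd_v}\Bigr)=O\Bigl(\frac1P+\frac\omega L+\frac1\omega\Bigr)=o(1).
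\]
On average, all these nodes together contribute $o(nu)$.
\item The remaining nodes number $o(n)$, by the choice of $M$, by \eqref{eq:F} and by Lemma~\ref{lem:tree}. They contribute $o(nu)$.
\end{itemize}
The average of $\Lambda_S$ is thus at least $(\beta/2-o(1))nu$, which contradicts $w\to0$. As $\beta$ is arbitrary, (iii) is proved.

\subsection{Putting the cases together}

Every sequence satisfying \eqref{eq:hyp} has a subsequence along which $nu^{1/4}$ is bounded or tends to infinity. By (ii) and (iii), the ratio of $W(n)$ to $nu/\log(2+nu^{1/4})$ can therefore tend neither to $0$ nor to infinity along any subsequence. This completes the proof of Theorem~\ref{thm:main}.\qed

\section{Are the usual algorithms optimal?}\label{sec:usual}

They are asymptotically optimal in case (i), and optimal up to a constant factor in case (ii). In case (iii) they lose an unbounded factor, and so does every short addition chain.

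\begin{property}\label{prop:usual}
Assume \eqref{eq:hyp} and $nu^{1/4}\to\infty$. The maximum relative error over admissible inputs is at least $(\frac12-o(1))nu$ for the naive algorithm. The same holds for every addition chain that uses $o(u^{-1/4})$ multiplications, and in particular for binary powering.
\end{property}

\begin{proof}
For the naive algorithm, take $x=1+K/N$ with $K=\lfloor\sqrt{N/(2n)}\rfloor$. This input is admissible and $n\alpha\to\frac12$. Lemma~\ref{lem:naive} gives $\ln(\widehat x_n/x^n)=-(\frac12+o(1))nu$.

For a chain with $\mu=o(u^{-1/4})$ multiplications, let $M=(\mu u^{-1/4})^{1/2}$. In the unfolded scheme, the copies of one multiplication are the roots of disjoint subtrees. Hence at most $\mu n/M=o(n)$ nodes have size larger than $M$. We conclude by Lemma~\ref{lem:small}, with $K=\lfloor\sqrt{N/2}\rfloor+1$.
\end{proof}

This comparison depends on the last two hypotheses in \eqref{eq:hyp}. First, if all inputs are counted, however large $x^n$ may be, then part (iii) of Theorem~\ref{thm:main} is false.

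\begin{property}
For infinitely many $p$, there is an FP number $x\in(1,2)$ such that $|\Lambda_S(x)|\ge\lfloor n/2\rfloor u/6$ for all $n$ and all schemes $S$.
\end{property}

\begin{proof}
One of the words $110$, $0001$ and $001010$ occurs infinitely often in the binary expansion of $\sqrt2$. Indeed, if the first two do not, then the expansion is eventually a concatenation of the words $01$ and $001$. As it is not eventually periodic, $001$ is followed infinitely often by $01$, and then by $0$.

For infinitely many $p$, the fractional part of $N\sqrt2$ thus lies in $[\frac34,\frac78]$ or in $[\frac1{16},\frac{11}{64}]$. There is then an FP number $x=\sqrt2+\xi/N$ with $\xi\in[\frac18,\frac14]$ or $\xi\in[-\frac{11}{64},-\frac1{16}]$. For large $p$,
\[
2-\frac1{2N}<x^2<2+\frac1N\qquad\text{and}\qquad|\ln(x/\sqrt2)|\ge\frac u{12}.
\]
So $\RN(x^2)=2$, and by induction every scheme returns $2^{\lfloor n/2\rfloor}x^{n\bmod2}$. The claim follows.
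\end{proof}

Second, the restriction on $n$ marks the point beyond which there is a bound that does not grow with $n$.

\begin{remark}
If $2\le E=2^{o(p)}$ and $n>\frac12Eu^{-1/2}$, then $W(n)=O(E\sqrt u)$.
\end{remark}

\begin{proof}
Let $x\ne1$ be admissible, $\delta=|x-1|$ and $m=\lceil n\sqrt u/E\rceil$, so that $m\delta=O(\sqrt u)$. In a scheme with at most $m$ leaves, a vertex of size $i$ holds a value $1+O(i\delta)$, and no two values are on opposite sides of $1$. For two such values $y',y''$, the number $y'+y''-1$ is an FP number. The rounding error of $y'y''$ is therefore at most $|(y'-1)(y''-1)|$. By Lemma~\ref{lem:tree}, the scheme has error $O(m^2\delta^2)=O(u)$. It remains to write $x^n$ as a product of $\lceil n/m\rceil=O(Eu^{-1/2})$ such powers.
\end{proof}

\section{What about products of arbitrary numbers?}\label{sec:products}

For a product $a_1\cdots a_n$, one may try to sort the factors, or to choose each multiplication after looking at the partial products. The bad cases of~\cite{GLM} are built for the left-to-right order, and say nothing about such strategies. Theorem~\ref{thm:main} shows that, for moderate $n$, none of them improves the worst case to first order.

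\begin{property}
If $p\to\infty$, $n\ge2$ and $\log n=o(p)$, there are $n$ FP numbers whose product has relative error $(1+o(1))(n-1)u$ under every permutation and every parenthesization, with all partial products in $[1,2)$.
\end{property}

\begin{proof}
Take all the factors equal to the number $x$ built in the proof of Theorem~\ref{thm:main}(i).
\end{proof}

In that range, the bound of Rump, B\"unger and Jeannerod is thus asymptotically optimal even if the order is chosen with full knowledge of the data.

\section{Conclusion}

Under \eqref{eq:hyp}, we have found the order of magnitude of the best accuracy with which a fixed sequence of multiplications can compute $x^n$. An error linear in $n$ is unavoidable up to $n\asymp u^{-1/4}$. Beyond that point, the optimum is asymptotically $nu/\log_2(nu^{1/4})$, and it is reached by mixing naive powers of many lengths. Our error terms decrease slowly with $p$, so we make no claim about the gain in a particular format such as binary64.

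We have not determined the leading constant for $n=u^{-\theta}$ with $0<\theta\le\frac14$, nor the order of $W(n)$ for $n$ much larger than $Eu^{-1/2}$. The lower bounds of (ii) and (iii) do not cover orders that depend on $x$, and none of our lower bounds covers algorithms that also divide.

\begin{thebibliography}{99}

\bibitem{Barad} M.~F. Barad. A wider state, not wider arithmetic, for single-precision time integration. arXiv:2611.05365, 2026.

\bibitem{GK} S.~W. Graham and G.~Kolesnik. \emph{Van der Corput's Method of Exponential Sums}. Cambridge University Press, 1991.

\bibitem{GLM} S.~Graillat, V.~Lef\`evre, and J.-M. Muller. On the maximum relative error when computing $x^n$ in floating-point arithmetic. arXiv:1402.2991, 2014.

\bibitem{Higham} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}. SIAM, second edition, 2002.

\bibitem{Huskey} H.~D. Huskey. On the precision of a certain procedure of numerical integration, with an appendix by D.~R. Hartree. \emph{J. Res. Nat. Bur. Standards}, 42:57--62, 1949.

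\bibitem{IEEE} IEEE Computer Society. \emph{IEEE Standard for Floating-Point Arithmetic}. IEEE Std 754-2008, 2008.

\bibitem{Knuth} D.~E. Knuth. \emph{The Art of Computer Programming}, volume~2, Section 4.6.3. Addison-Wesley, third edition, 1998.

\bibitem{KLM} P.~Kornerup, V.~Lef\`evre, and J.-M. Muller. Computing integer powers in floating-point arithmetic. arXiv:0705.4369, 2007.

\bibitem{KN} L.~Kuipers and H.~Niederreiter. \emph{Uniform Distribution of Sequences}. Wiley, 1974.

\bibitem{RBJ} S.~M. Rump, F.~B\"unger, and C.-P. Jeannerod. Improved error bounds for floating-point products and Horner's scheme. \emph{BIT}, 56:293--307, 2016.

\bibitem{Titchmarsh} E.~C. Titchmarsh. \emph{The Theory of the Riemann Zeta-Function}. Oxford University Press, second edition, revised by D.~R. Heath-Brown, 1986.

\bibitem{Vladimirov} I.~G. Vladimirov. Quantized linear systems on integer lattices: a frequency-based approach. arXiv:1501.04237, 2015.

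\end{thebibliography}

\end{document}
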